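\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Non}{N_{\mathrm{on}}}
\newcommand{\Noff}{N_{\mathrm{off}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal Approximation Ratios for\\ Online $k$-Submodular Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well one can learn online against $k$-submodular losses on $n$ variables when the losses are accessed through value queries. Performance is measured by the fraction $\alpha$ of the best fixed labeling's reward that the learner secures. We give a polynomial-time learner that attains $\alpha=k/(2k-2)$, with regret $O(\sqrt{nT})$ over $T$ rounds, or $O(nT^{2/3})$ under bandit feedback. Neither bound depends on $k$. No larger constant ratio can be attained with polynomially many queries, even offline. Beyond this threshold we find the entire tradeoff: attaining ratio $\alpha$ takes $\exp(n\kl(1-\frac1{2\alpha},\frac1k)+o(n))$ queries, where $\kl$ is the binary relative entropy, and the exponent is the same online and offline. The threshold persists for losses given explicitly as circuits, unless $\mathrm{NP}=\mathrm{RP}$.
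\end{abstract}

\section{Introduction}
When a prediction consists of $n$ binary decisions, submodularity of the loss is enough for efficient learning. Such a loss can be minimized from polynomially many of its values \citep{GLS81}, and an arbitrary sequence of them can be learned online with regret $O(\sqrt{nT})$ \citep{HK12online}. Much less is known when every variable takes one of $k$ mutually exclusive labels or is left undecided. The corresponding notion is $k$-submodularity. For $k\ge3$, the tractability of minimizing such a function from its values was posed as a problem by \citet{Kol11} and \citet{HK12}; see also \citet{HO16}. We know of no published efficient algorithm for this class with a nontrivial guarantee, exact or approximate, offline or online.

We study the quantitative form of the problem: what is the best guarantee that a learner can achieve with a given number of queries? There are two reasons to ask.
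\begin{itemize}
\item[(i)] $k$-submodular functions arise as relaxations of multi-label energies such as the Potts model, and their minimizers identify parts of optimal labelings \citep{GK13}. Value queries are the natural access model when the energy does not decompose into small terms.
\item[(ii)] The usual route to learning is unavailable. For $k\le2$ the loss extends to a convex function on a cube. For $k\ge3$ the extension lives on a product of stars, where Euclidean convex optimization does not directly apply \citep{HK12}.
\end{itemize}

\paragraph{Main results.}
Losses $f$ take values in $[0,1]$, and a learner attains ratio $\alpha$ if its average reward $1-f$ is at least $\alpha$ times that of the best fixed labeling, up to a vanishing term. Leaving every variable undecided attains ratio $1/2$. We show that the best constant ratio attainable efficiently is
\[
\alpha_k=\frac{k}{2k-2}.
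\]
Our learner for this ratio runs in polynomial time, makes $n+1$ queries per round and has regret at most $\sqrt{8nT}$ (Theorem~\ref{thm:alg}). For every $\alpha\in[\alpha_k,1]$, the number of queries that is necessary and sufficient is
\begin{equation}\label{eq:intro}
e^{nI(\alpha)+o(n)},\qquad I(\alpha)=\kl\Big(1-\frac1{2\alpha},\,\frac1k\Big)
\end{equation}
(Theorems~\ref{thm:lower}, \ref{thm:upper} and \ref{thm:main}). The lower bound holds for a single fixed loss, while the upper bound holds for arbitrary sequences of losses. With three labels, for example, the efficient ratio is $3/4$, and the cost grows continuously to about $1.061^n$ as the ratio rises to $1$. Since $\alpha_k<1$ for $k\ge3$, exact minimization is in particular intractable.

Most of the work is in the upper bound. Evaluating a loss along a chain of partial labelings gives a linear surrogate for it. The learner needs surrogates whose value under its current beliefs equals the loss of an action that it can play. At ratio $\alpha_k$, a single chain does this. Above $\alpha_k$ we construct a random chain that does it on average. The chain is built by a martingale of beliefs which labels each remaining variable at the moment its margin reaches zero, and $nI(\alpha)$ is, to leading order, a bound on the information that this martingale uses.

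We also show that bandit feedback suffices for ratio $\alpha_k$ (Theorem~\ref{thm:bandit}) and that the threshold is computational as well as informational (Theorem~\ref{thm:np}). Above the threshold, our learner is optimal in queries only: it stores $(k+1)^n$ weights, and we do not know whether its running time can be brought down to (\ref{eq:intro}).

\paragraph{Related work.}
Earlier minimization algorithms restrict either {\bf(I)} the number of labels or {\bf(II)} the form of the loss; see Table~\ref{tab:comp}. In the first group, the case $k=1$ is due to \citet{GLS81} and the bisubmodular case $k=2$ to \citet{Qi88} and \citet{FI06}. The closest work on learning is that of \citet{HK12online}, who treat $k=1$ by gradient descent on the extension of \citet{Lov83}. Their regret is $O(\sqrt{nT})$ with value queries and $O(nT^{2/3})$ with bandit feedback. We obtain the same orders for every $k$, at the best possible ratio. In the second group, \citet{TZ12} minimize explicit sums of $k$-submodular terms of bounded arity by linear programming, and \citet{GK13} handle relaxations of the Potts energy by maximum flows. For general losses, \citet{HK12} prove a min-max theorem, and Lemma~\ref{lem:chain} below is a variant of their Lemma~1.

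Maximizing a $k$-submodular function is a different problem, which is better understood. For monotone functions, \citet{ITY16} achieve ratio $k/(2k-1)$, \citet{Chen26} shows that it cannot be improved with subexponentially many queries, and \citet{Soma19} attains it online. Our rewards are $k$-\emph{super}modular, so those algorithms do not apply. Our lower bound uses the standard method of hiding a random solution that typical queries cannot detect \citep{FMV11,SF11,ITY16}. Other borrowed tools are credited where they are used.

\begin{table}
\centering\small
\begin{tabular}{l|l|l|l|l}
Paper & labels & ratio & cost & setting\\ \hline
\citet{GLS81} & $k=1$ & $1$ & polynomial & offline\\
\citet{HK12online} & $k=1$ & $1$ & polynomial & online\\
\citet{FI06} & $k=2$ & $1$ & polynomial & offline\\
\citet{TZ12}$^*$ & any $k$ & $1$ & polynomial & offline\\
Theorem~\ref{thm:alg} & $k\ge2$ & $\alpha_k$ & polynomial & both\\
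Theorem~\ref{thm:main}$^\dagger$ & $k\ge3$ & $\alpha>\alpha_k$ & $e^{nI(\alpha)+o(n)}$ & both
\end{tabular}
\caption{Guarantees for $k$-submodular losses. $(^*)$ Explicit sums of terms of bounded arity only. $(^\dagger)$ Matching upper and lower bounds on queries.}
\label{tab:comp}
\end{table}

\section{Preliminaries}\label{sec:prelim}
\paragraph{Stars and $k$-submodularity.}
Let $k\ge2$ and $S=\{0,1,\dots,k\}$, where $0$ means ``undecided''. We give $S$ the metric $d$ of a star with hub $0$: for distinct $a,b\in[k]$, $d(0,a)=1$ and $d(a,b)=2$. The commutative, idempotent operations $\sqcap,\sqcup$ are defined by
\[
a\sqcap0=0,\qquad a\sqcup0=a,\qquad a\sqcap b=a\sqcup b=0\qquad(a\ne b\in[k]),
\]
and act coordinatewise on $\X=S^n$. A function $f:\X\to\R$ is \emph{$k$-submodular} if
\begin{equation}\label{eq:ksub}
f(x)+f(y)\ge f(x\sqcap y)+f(x\sqcup y)\qquad\text{for all }x,y\in\X.
\end{equation}
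Let $\F$ be the set of such functions with values in $[0,1]$. We write $|x|$ for the number of nonzero coordinates of $x$, and $\mu_i$ for the $i$th marginal of a distribution $\mu$ on $\X$. Logarithms are natural, $\KL$ is relative entropy, and $\kl(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$.

\paragraph{The online learning framework.}
A sequence $f_1,\dots,f_T\in\F$ is fixed in advance. In round $t$ the learner plays $x_t\in\X$, possibly at random, and may then query $f_t$ at points of its choice. The play itself counts as a query. The \emph{$\alpha$-regret} \citep{KKL09} for the rewards $1-f_t$ is
\[
\Reg_\alpha=\E\sum_{t=1}^Tf_t(x_t)-\min_{y\in\X}\sum_{t=1}^Tf_t^\alpha(y),
\qquad f^\alpha:=\alpha f+1-\alpha .
\]
For $\alpha=1$ this is the ordinary regret. Applying (\ref{eq:ksub}) to $y$ and a labeling that differs from $y$ on all of their common support gives $f(\zero)\le f^{1/2}(y)$, so ratio $1/2$ is trivial.

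Let $\Non(\alpha,\eps)$ be the least total number of queries with which some learner, for some horizon $T$, guarantees $\Reg_\alpha\le\eps T$. Let $\Noff(\alpha,\eps)$ be the least number of queries with which a randomized algorithm, given any $f\in\F$, returns a queried point $x$ with $\E f(x)\le\min f^\alpha+\eps$. Running a learner on a constant sequence and returning a random one of its plays shows that $\Noff\le\Non$.

From now on $\alpha\in[\alpha_k,1]$, and
\[
p=1-\frac1{2\alpha}\in\Big[\frac1k,\frac12\Big],\qquad I=I(\alpha)=\kl(p,1/k).
\]
We extend the function $I$ by zero to the left of $\alpha_k$.

\paragraph{Chains and surrogates.}
A \emph{chain} is a list $\omega=((i_1,a_1),\dots,(i_n,a_n))$ in which $i_1,\dots,i_n$ is an ordering of $[n]$ and $a_j\in[k]$. Its points are $x^0=\zero,x^1,\dots,x^n$, where $x^j$ is obtained from $x^{j-1}$ by setting coordinate $i_j$ to $a_j$. Querying them yields the increments $g_j=f(x^j)-f(x^{j-1})$ and the \emph{surrogate}
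\begin{equation}\label{eq:U}
U_\omega(y)=f(\zero)+\sum_{j=1}^ng_j\,c(a_j,y_{i_j}),\qquad c(a,b)=1-\alpha\,d(a,b).
\end{equation}

\begin{lemma}\label{lem:chain}
For every $f\in\F$ and every chain, $\sum_j|g_j|\le2$ and
\[
-2\le U_\omega(y)\le f^\alpha(y)\le1\qquad\text{for all }y\in\X.
\]
\end{lemma}
\begin{proof}
Let $\sigma=x^n$. For $J\subseteq[n]$, let $\sigma_J$ agree with $\sigma$ on $\{i_j:j\in J\}$ and vanish elsewhere, and put $g(J)=\sum_{j\in J}g_j$. By (\ref{eq:ksub}), $f(\sigma_{J\cap[j]})-f(\sigma_{J\cap[j-1]})\ge g_j$ for $j\in J$. Summing gives the greedy inequality $f(\sigma_J)\ge f(\zero)+g(J)$ of \citet{Edm70}. With $J=\{j:g_j>0\}$ it yields
\[
\sum_j|g_j|=2g(J)-g([n])\le2f(\sigma_J)-f(\zero)-f(\sigma)\le2 .
\]
Since $|c|\le1$, it follows that $U_\omega\ge-2$.

Now let $A=\{j:y_{i_j}=a_j\}$ and $O=\{j:y_{i_j}=0\}$. Then $y\sqcap\sigma=\sigma_A$ and $y\sqcup\sigma=\sigma_{A\cup O}$, so
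\[
f(y)\ge f(\zero)+2g(A)+g(O)-g([n])=f(\zero)+\sum_jg_j\big(1-d(a_j,y_{i_j})\big).
\]
Multiply this by $\alpha$ and add $1-\alpha$ times the inequality $1\ge f(\zero)+\sum_jg_j$.
\end{proof}

\paragraph{Margins and rounding.}
The \emph{margin} of a distribution $q$ on $S$ is
\[
\gamma(q)=\max_{a\in[k]}\ \sum_{b\in S}q(b)\,c(a,b),
\]
and its \emph{label} $a(q)$ is the smallest maximizer. The margin is convex, continuous and at most $1$. If $\bar q$ is $q$ conditioned on $[k]$ (arbitrary when $q(0)=1$), then
\begin{equation}\label{eq:margin}
\gamma(q)=(1-\alpha)\,q(0)+2\alpha\,(1-q(0))\big(\max_a\bar q(a)-p\big).
\end{equation}
When $\gamma(q)\ge0$, the pair $(a(q),\gamma(q))$ is a point on one leg of a star. This encoding of class scores by a winning label and a margin is used, with a different margin, by \citet{KW14} to bound covering numbers.

We round such points by a common threshold, as in the Lov\'asz extension. Given distributions $q=(q_1,\dots,q_n)$ on $S$, draw $\tau$ uniformly from $(0,1)$, and let $X(q)$ have $i$th coordinate $a(q_i)$ if $\gamma(q_i)>\tau$ and $0$ otherwise. A chain is \emph{sorted for $q$} if it begins with the $n_0$ coordinates of nonnegative margin, in nonincreasing order of margin and with labels $a(q_i)$. For such a chain $X(q)=x^J$, where $J\le n_0$ and $\P(J\ge j)=\gamma(q_{i_j})$ for $1\le j\le n_0$. Hence
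\begin{equation}\label{eq:round}
\E f(X(q))=f(\zero)+\sum_{j\le n_0}g_j\,\gamma(q_{i_j}).
\end{equation}
For a distribution $\mu$ on $\X$, we apply these definitions to its marginals.

\section{Query bounds}\label{sec:bounds}
This section establishes (\ref{eq:intro}) for $k\ge3$. Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:upper} gives a learner that matches it, and rests on the random chain of Lemma~\ref{lem:random}. The endpoint $\alpha=\alpha_k$, where one chain suffices and the learner runs in polynomial time, is treated in Section~\ref{sec:alg}.

\subsection{Hiding a labeling}\label{sec:lower}
For $y\in[k]^n$, let $A_y(x)=|\{i:x_i=y_i\}|$. Given $r\in[1/k,1/2]$, define
\begin{equation}\label{eq:hard}
f_y(x)=1-\frac{n-|x|+2\,(A_y(x)-rn)_+}{2(1-r)n}.
\end{equation}
This loss belongs to $\F$ and vanishes at $y$. A point that agrees with $y$ in at most $rn$ places has reward at most $1/(2(1-r))$, and the value of $f_y$ there does not involve $y$. These facts give the following bound, which is proved in Appendix~\ref{app:lower}.

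\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1)$, we have $\Noff(\alpha,\eps)\ge\eps\,e^{nI(\alpha-2\eps)}$.
\end{theorem}

Because $\min f_y=0$, the same instances rule out every multiplicative approximation of the loss itself. This is why the ratio is measured on rewards.

\subsection{Learning above the threshold}\label{sec:upper}
Let $\alpha>\alpha_k$, so that $I>0$. Suppose the learner holds a distribution $\mu$ over comparators and plays $X(\mu)$. If all margins are nonnegative, then (\ref{eq:U}) and (\ref{eq:round}) show that its expected loss is exactly $\E_{y\sim\mu}U_\omega(y)$ for a sorted chain $\omega$. A coordinate of negative margin breaks this identity, since a label cannot be played with negative probability. We restore it by writing $\mu$ as a mixture and giving each component its own chain.

\subsubsection{Constructing a random chain}
We first split a single marginal, using the rate-distortion solution of \citet{Ero58} for Hamming distortion. Put
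\[
B=\log\frac{(k-1)p}{1-p}>0 .
\]

\begin{lemma}\label{lem:split}
If $\gamma(q)<0$, then $q$ is a finite mixture $\sum_{z\in Z}\lambda_zq^z$, with positive weights, such that
\[
\gamma(q^z)\ge0,\qquad e^{-B}q\le q^z\le e^Bq,\qquad\sum_z\lambda_z\KL(q^z\|q)\le I .
\]
\end{lemma}
\begin{proof}
By (\ref{eq:margin}), $q(0)<1$ and $\max\bar q<p$. The function $\beta\mapsto\sum_b(\bar q(b)-\beta)_+-(p-\beta)$ is positive at $0$ and negative at $\max\bar q$. Let $\beta$ be a root between these points, and let $Z=\{z\in[k]:\bar q(z)>\beta\}$ and $m=|Z|$. For $z\in Z$ define
\[
\lambda_z=\frac{\bar q(z)-\beta}{p-\beta},\qquad
\bar q^z(b)=\min\{\bar q(b),\beta\}+(p-\beta)\ind{b=z}.
\]
By the choice of $\beta$, both $\lambda$ and each $\bar q^z$ sum to one, and $\sum_z\lambda_z\bar q^z=\bar q$. Let $q^z$ put mass $q(0)$ on $0$ and spread the rest according to $\bar q^z$. Since $\bar q^z(z)=p$, (\ref{eq:margin}) gives $\gamma(q^z)\ge0$.

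Next, $1-p=\sum_{b\ne z}\bar q^z(b)\le(k-1)\beta$, so $\beta\ge\beta_0:=(1-p)/(k-1)$. For $b\in Z$, both $\bar q(b)$ and $\bar q^z(b)$ lie in $[\beta_0,p]$, and for $b\notin Z$ they are equal. As $p/\beta_0=e^B$, the second claim follows.

For the third, note that $\bar q(Z)=p+(m-1)\beta$, and put $u_*=\bar q(Z)/m$. By convexity of $v\log v$,
\begin{align*}
\sum_z\lambda_z\KL(\bar q^z\|\bar q)
&=p\log p+(m-1)\beta\log\beta-\sum_{b\in Z}\bar q(b)\log\bar q(b)\\
&\le p\log\frac p{u_*}+(m-1)\beta\log\frac\beta{u_*}=:G(m,\beta).
\end{align*}
With $\psi(v,u)=v\log(v/u)-v+u\ge0$, we have
\[
G(m,\beta)=\min_{u>0}\big[\psi(p,u)+(m-1)\psi(\beta,u)\big],
\]
so $G$ is nondecreasing in $m$. Also $\partial G/\partial\beta=(m-1)\log(\beta/u_*)\le0$ for $\beta\le p$. Therefore $G(m,\beta)\le G(k,\beta_0)=\kl(p,1/k)$. Finally, $\KL(q^z\|q)=(1-q(0))\KL(\bar q^z\|\bar q)$.
\end{proof}

The coordinates of $\mu$ are dependent, so splitting one of them moves the margins of the others, in either direction. We do not try to control all of the final margins. The increment $g_j$ depends only on the first $j$ entries of the chain, so it is enough for each margin to be zero at the time its coordinate is appended. To bound the resulting likelihood ratio, we also reveal a small random fraction of the coordinates outright, a device akin to the pinning of \citet{Mon08}.

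\begin{lemma}\label{lem:random}
Let $\mu$ be a distribution on $\X$ and $\theta\in(0,1]$. There is a finitely supported random pair $(\omega,\nu)$, consisting of a chain and a distribution on $\X$, with the following properties. Here $Y$ is drawn from $\nu$ given $(\omega,\nu)$.
\begin{enumerate}
\item[(a)] $\E\nu=\mu$.
\item[(b)] $\E\,U_\omega(Y)=\E f(X(\mu))$ for every $f\in\F$.
\item[(c)] For every $\ell>0$, with probability at least $1-4e^{-\ell}$,
\[
\log\frac{\nu(Y)}{\mu(Y)}\le(1+5\theta)\,nI+\frac{10k^2\ell}{\theta^2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We maintain a current distribution $\nu$, initially $\mu$, and a growing list. The list starts with the $n_0$ coordinates of nonnegative margin, sorted for $\mu$. Call a coordinate \emph{open} if it is not yet listed. We keep the invariant that $\gamma(\nu_l)<0$ for every open coordinate $l$.

There is one phase for each $i=1,\dots,n$, which is skipped if $i$ is not open. Otherwise let $\kappa$ be the current distribution and $q=\kappa_i$. Toss a coin $R_i$ that equals $1$ with probability $\rho=\theta I/k$; note that $\rho<1$, since $I\le\log k$. If $R_i=0$, take the mixture $q=\sum_z\lambda_zq^z$ from Lemma~\ref{lem:split}. If $R_i=1$, take instead the decomposition of $q$ into point masses. In both cases $\gamma(q^z)\ge0$ for all $z$. For a probability vector $w$ on the components, define a distribution on the support of $\kappa$ by
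\[
\kappa^w(y)=\kappa(y)\sum_zw_z\,\frac{q^z(y_i)}{q(y_i)} .
\]
Start from $w=\lambda$, for which $\kappa^w=\kappa$. While $w$ is not a unit vector, take the following step.
\begin{enumerate}
\item Choose distinct $z,z'$ in the support of $w$, and let $w(s)=w+s(e_z-e_{z'})$.
\item Consider the set of $s$ such that $w(s)\ge0$ and every open coordinate has margin at most $0$ under $\kappa^{w(s)}$. It is a compact interval, because $\gamma$ is convex and continuous. By the invariant, it has $0$ in its interior.
\item Let $s$ be a random endpoint of this interval, with probabilities chosen so that $\E s=0$. Set $w\leftarrow w(s)$ and $\nu\leftarrow\kappa^w$.
\item Append $(l,a(\nu_l))$ to the list for every open $l$ with $\gamma(\nu_l)=0$, in increasing order of $l$.
\end{enumerate}
Each step preserves the invariant, and either lists a coordinate or shrinks the support of $w$. The phase therefore ends after a bounded number of steps at some unit vector $e_z$. Since $w$ is a martingale, this happens with probability $\lambda_z$. At that point $\gamma(\nu_i)=\gamma(q^z)\ge0$, so $i$ has been listed. After the last phase the list is a chain $\omega$, and we return it together with the final $\nu$.

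The current distribution is a martingale with boundedly many steps, which proves (a). It also follows that, given the history up to any stopping time, the law of $Y$ is the current distribution at that time.

For (b), stop when the $j$th entry is appended, and let $\nu'$ be the current distribution. The history determines $i_j$, $a_j$, $x^{j-1}$ and $x^j$, and hence $g_j$. Since $a_j=a(\nu'_{i_j})$,
\[
\E\big[g_j\,c(a_j,Y_{i_j})\big]=\E\big[g_j\,\gamma(\nu'_{i_j})\big].
\]
The right-hand side is $g_j\gamma(\mu_{i_j})$ for $j\le n_0$ and $0$ for $j>n_0$. Sum over $j$ and compare with (\ref{eq:round}). Part (c) is proved in Appendix~\ref{app:ratio}.
\end{proof}

\subsubsection{Regret analysis}
The learner runs exponential weights \citep{FS97} over $\X$, and estimates the surrogates by importance sampling. The number of samples is the typical size of the likelihood ratio, as in \citet{CD18}. Set
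\[
\Lambda=\exp\Big((1+5\theta)\,nI+\frac{10k^2\log(4T)}{\theta^2}\Big),\qquad M=\lceil\Lambda\rceil,
\]
and let $\mu^1$ be uniform. In round $t$, play $X(\mu^t)$. Then draw $M$ independent pairs $(\omega^h,\nu^h)$ from Lemma~\ref{lem:random} applied to $\mu^t$, and query $f_t$ along each chain. With $L^h=\nu^h/\mu^t$, update
\[
\widehat U_t(y)=\frac1M\sum_{h=1}^ML^h(y)\,\ind{L^h(y)\le\Lambda}\,U_{\omega^h}(y),
\qquad\mu^{t+1}(y)\propto\mu^t(y)\,e^{-\eta\widehat U_t(y)},
\]
where $\eta=\sqrt{n\log(k+1)/(6T)}$. The next theorem is proved in Appendix~\ref{app:regret}.

\begin{theorem}\label{thm:upper}
For every $\alpha\in(\alpha_k,1]$ and $\theta\in(0,1]$, this learner makes at most $(n+1)M$ queries per round and satisfies
\[
\Reg_\alpha\le6\sqrt{nT\log(k+1)} .
\]
\end{theorem}

\subsubsection{The tradeoff curve}
Together with Theorem~\ref{thm:alg} below, the two bounds determine the cost of every ratio.

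\begin{theorem}\label{thm:main}
Fix $k\ge3$. For all $n\ge2$ and $\alpha\in[\alpha_k,1]$,
\begin{align*}
nI-O(\log n)&\le\log\Noff(\alpha,1/n)\le\log\Non(\alpha,1/n)\\
&\le nI+O\big((nI)^{2/3}(\log n)^{1/3}+\log n\big),
\end{align*}
where the implied constants depend only on $k$.
\end{theorem}
\begin{proof}
The function $I$ is Lipschitz for fixed $k$, so the first inequality follows from Theorem~\ref{thm:lower}. For the last one, when $\alpha>\alpha_k$, apply Theorem~\ref{thm:upper} with $T=\lceil36n^3\log(k+1)\rceil$ and $\theta=\min\{1,(\log n/(nI))^{1/3}\}$. When $\alpha=\alpha_k$, apply Theorem~\ref{thm:alg} with $T=8n^3$.
\end{proof}

Since $\alpha$ may depend on $n$, the theorem also describes subexponential budgets. Taylor expansion gives $I(\alpha_k+\Delta)\sim2(k-1)^3\Delta^2/k^2$ as $\Delta\downarrow0$. Hence, when $\log n\ll\log N\ll n$, the best ratio attainable with $N$ queries and additive error $1/n$ is
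\[
\frac{k}{2k-2}+(1+o(1))\,k\sqrt{\frac{\log N}{2(k-1)^3\,n}} .
\]

\section{Algorithm}\label{sec:alg}
Now let $k\ge2$ and $\alpha=\alpha_k$, so that $p=1/k$. Some label always has conditional probability at least $1/k$, so by (\ref{eq:margin}) every margin is nonnegative. No splitting is needed, and the learner only has to store $n$ marginals. Let $K$ be the product of $n$ probability simplices on $S$, and let $q^1\in K$ consist of uniform distributions. Round $t$ has two steps:
\begin{enumerate}
\item Play $X(q^t)$, and query $f_t$ along a chain sorted for $q^t$.
\item Let $\nabla_t$ be the vector whose block $i_j$ is $g_j\,c(a_j,\cdot)$. Let $q^{t+1}$ be the Euclidean projection of $q^t-\eta\nabla_t$ onto $K$.
\end{enumerate}

\begin{theorem}\label{thm:alg}
With $\eta=\sqrt{n/(8T)}$, this learner satisfies $\Reg_{\alpha_k}\le\sqrt{8nT}$. Each round takes $n+1$ queries and $O(n\log n+nk\log k)$ arithmetic operations.
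\end{theorem}

The next three paragraphs give the proof.

\paragraph{Linearizing the regret.}
Let $e_y$ be the vertex of $K$ that corresponds to $y\in\X$. Since $n_0=n$, identity (\ref{eq:round}) reads $\E f_t(X(q^t))=f_t(\zero)+\langle\nabla_t,q^t\rangle$. Lemma~\ref{lem:chain} reads $f_t(\zero)+\langle\nabla_t,e_y\rangle\le f_t^\alpha(y)$. Therefore
\begin{equation}\label{eq:lin}
\E f_t(X(q^t))-f_t^\alpha(y)\le\langle\nabla_t,q^t-e_y\rangle .
\end{equation}
Projection onto $K$ does not increase the distance to $e_y$, and $\|q^1-e_y\|_2^2\le n$. Expanding $\|q^t-\eta\nabla_t-e_y\|_2^2$ and telescoping gives the bound of \citet{Zin03}, which holds for arbitrary vectors $\nabla_t$:
\begin{equation}\label{eq:ogd}
\sum_{t=1}^T\langle\nabla_t,q^t-e_y\rangle\le\frac n{2\eta}+\frac\eta2\sum_{t=1}^T\|\nabla_t\|_2^2 .
\end{equation}

\paragraph{Bounding the gradients.}
Put $u=1/(k-1)\in(0,1]$. The vector $c(a,\cdot)$ has entry $1$ at $a$, entry $(1-u)/2$ at $0$, and entry $-u$ at each of the other $k-1$ labels. So
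\begin{equation}\label{eq:cnorm}
\|c(a,\cdot)\|_2^2=1+u+\tfrac14(1-u)^2\le2 .
\end{equation}
By Lemma~\ref{lem:chain}, $\|\nabla_t\|_2^2\le2(\sum_j|g_j|)^2\le8$. Substituting into (\ref{eq:lin}) and (\ref{eq:ogd}) gives the regret bound.

\paragraph{Counting queries and operations.}
The played point lies on the chain, so a round takes $n+1$ queries. The remaining work is one sort of $n$ margins and $n$ projections onto a simplex, each of which takes $O(k\log k)$ operations by sorting. This completes the proof of Theorem~\ref{thm:alg}.

The updates do not depend on the rounding. For a single loss $f$, returning the best point seen in $\lceil8n/\eps^2\rceil$ rounds is therefore a deterministic algorithm. It finds $x$ with $f(x)\le\min f^{\alpha_k}+\eps$ using $O(n^2/\eps^2)$ queries.

\section{Extensions}\label{sec:ext}
The threshold $\alpha_k$ is insensitive to the form of access to the losses. It can be attained when the learner sees only the loss it incurs, and it cannot be exceeded efficiently even when the learner is handed a complete description of the loss.

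\subsection{Bandit feedback}
Suppose that the only query allowed in round $t$ is the play $x_t$. The vector $\nabla_t$ is linear in the $n+1$ values of $f_t$ on the chain. It can therefore be estimated by exploring the chain alone, as \citet{HK12online} do for $k=1$. The labels need no separate exploration, so the bound is again free of $k$. The proof is in Appendix~\ref{app:bandit}.

\begin{theorem}\label{thm:bandit}
For every $k\ge2$ there is a polynomial-time learner with bandit feedback that satisfies $\Reg_{\alpha_k}\le3(n+1)T^{2/3}$.
\end{theorem}

\subsection{Explicitly represented losses}
\citet{DV12} turn query lower bounds into computational ones by encoding the hidden solution with a list-decodable code. Applied to (\ref{eq:hard}), their method gives the following result (Appendix~\ref{app:np}).

\begin{theorem}\label{thm:np}
Fix $k\ge3$ and $\alpha\in(\alpha_k,1]$. Suppose that a randomized polynomial-time algorithm, given any Boolean circuit that computes a rational-valued $f\in\F$ with $\min f=0$, returns $x$ with $\E[1-f(x)]\ge\alpha$. Then $\mathrm{NP}=\mathrm{RP}$.
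\end{theorem}

The same conclusion holds if there is a polynomial-time learner with $\Reg_\alpha\le\mathrm{poly}(n)\,T^{1-\delta}$ for some constant $\delta>0$. Indeed, running it on a constant sequence for polynomially many rounds gives such an algorithm for any fixed ratio between $\alpha_k$ and $\alpha$.

\appendix

\section{Lower bound proof}\label{app:lower}
We first check that the function in (\ref{eq:hard}) belongs to $\F$. Let $h(s)=(s-rn)_+$, which is convex, nondecreasing and $1$-Lipschitz. Take $x,x'\in\X$, and let $C$ be the number of coordinates at which they carry distinct nonzero labels. Then
\[
|x|+|x'|-|x\sqcap x'|-|x\sqcup x'|=2C .
\]
Let $P$ and $P'$ be the sets of coordinates at which $x$ and $x'$ agree with $y$. We have $A_y(x\sqcap x')=|P\cap P'|$ and $A_y(x\sqcup x')\ge|P\cup P'|-C$. Hence
\begin{align*}
h(|P|)+h(|P'|)&\le h(|P\cap P'|)+h(|P\cup P'|)\\
&\le h(A_y(x\sqcap x'))+h(A_y(x\sqcup x'))+C .
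\end{align*}
The two displays show that $|x|-2h(A_y(x))$ is $k$-submodular, and so is $f_y$.

The numerator in (\ref{eq:hard}) is nonnegative. It is at most $n-A_y(x)+2h(A_y(x))$, a convex function of $A_y(x)\in[0,n]$ whose endpoint values are $n$ and $2(1-r)n\ge n$. Thus $f_y\in\F$, and $f_y(y)=0$. The function
\[
f_\circ(x)=1-\frac{n-|x|}{2(1-r)n}
\]
also belongs to $\F$, and
\begin{equation}\label{eq:flat}
A_y(x)\le rn\quad\Longrightarrow\quad f_y(x)=f_\circ(x)\ge1-\frac1{2(1-r)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\alpha-2\eps\le\alpha_k$, the claim is trivial. Otherwise choose $r$ so that $1/(2(1-r))=\alpha-2\eps$, and draw $y$ uniformly from $[k]^n$. For fixed $x$, the variable $A_y(x)$ is binomial with $|x|\le n$ trials and success probability $1/k$. By Chernoff's bound,
\[
\P(A_y(x)>rn)\le e^{-n\kl(r,1/k)}=e^{-nI(\alpha-2\eps)} .
\]
Fix the coins of an algorithm that makes $N$ queries, and run it on $f_\circ$. With probability at least $1-Ne^{-nI(\alpha-2\eps)}$ over $y$, all of its queries satisfy $A_y(x)\le rn$. In that case (\ref{eq:flat}) shows that it behaves identically on $f_y$ and earns at most $\alpha-2\eps$. Averaging over the coins, its expected reward on $f_y$ is at most $\alpha-2\eps+Ne^{-nI(\alpha-2\eps)}$. The guarantee requires this to be at least $\alpha-\eps$.
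\end{proof}

\section{Likelihood ratio proof}\label{app:ratio}
\begin{proof}[Proof of Lemma~\ref{lem:random}(c)]
Let $\G_i$ be the history through phase $i$, and let $\G_i^+$ consist of $\G_i$ together with $Y$. Consider a phase $i$ that is not skipped. Let $q$ be the $i$th marginal at its start, and let $(\lambda_z,q^z)$ be the mixture from Lemma~\ref{lem:split}, whether or not it is used. These objects are determined by $\G_{i-1}$. For $q(b)>0$, define
\[
\phi_i(b)=\sum_z\lambda_z\frac{q^z(b)}{q(b)}\log\frac{q^z(b)}{q(b)} .
\]
If $R_i=0$ and the phase ends at $z$, put $\xi_i=\log(q^z(Y_i)/q(Y_i))$ and $\chi_i=0$. If $R_i=1$, put $\xi_i=0$ and $\chi_i=\log(1/q(Y_i))$. In a skipped phase, set $R_i,\phi_i,\xi_i,\chi_i$ to zero; the one-step inequalities below are then trivial. By construction,
\begin{equation}\label{eq:decomp}
\log\frac{\nu(Y)}{\mu(Y)}=\sum_i\xi_i+\sum_i\chi_i .
\end{equation}

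We record the conditional laws that we need. The coin toss does not change the current distribution, so $R_i$ has mean $\rho$ given $\G_{i-1}^+$. If $R_i=1$, then $Y_i$ is determined by $\G_i$, and its law given $\G_{i-1}$ and $R_i=1$ is $q$. Given $\G_{i-1}^+$ and $R_i=0$, Bayes' rule shows that the phase ends at $z$ with probability $\lambda_zq^z(Y_i)/q(Y_i)$. Under this last law, $\xi_i\in[-B,B]$ has mean $\phi_i(Y_i)$ and $e^{-\xi_i}$ has mean $1$. Jensen's inequality and Hoeffding's lemma then give the first of the following bounds, and Lemma~\ref{lem:split} gives the second:
\[
0\le\phi_i\le B^2/2,\qquad\sum_bq(b)\phi_i(b)\le I .
\]
Let $V_i=2\phi_i(Y_i)/B^2\in[0,1]$. Each of the inequalities (\ref{eq:e1})--(\ref{eq:e4}) fails with probability at most $e^{-\ell}$.

First, $\chi_i$ is $\G_i$-measurable and $\E[e^{\chi_i}\mid\G_{i-1}]\le1-\rho+\rho(k+1)\le e^{\rho k}$. By Markov's inequality,
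\begin{equation}\label{eq:e1}
\sum_i\chi_i\le\rho kn+\ell .
\end{equation}

Second, $\E[\xi_i\mid\G_{i-1}^+]=(1-\rho)\phi_i(Y_i)\le\phi_i(Y_i)$. By the Azuma--Hoeffding inequality in the filtration $(\G_i^+)$,
\begin{equation}\label{eq:e2}
\sum_i\xi_i\le\sum_i\phi_i(Y_i)+B\sqrt{2n\ell} .
\end{equation}

Third, $R_iV_i$ is $\G_i$-measurable, and its mean given $\G_{i-1}$ is at most $2\rho I/B^2$. Since $e^{\theta v}\le1+\theta(1+\theta)v$ on $[0,1]$, we get $\E[e^{\theta R_iV_i}\mid\G_{i-1}]\le\exp(2\theta(1+\theta)\rho I/B^2)$. By Markov's inequality,
\begin{equation}\label{eq:e3}
\sum_iR_iV_i\le(1+\theta)\frac{2\rho nI}{B^2}+\frac\ell\theta .
\end{equation}

Fourth, $V_i$ is $\G_{i-1}^+$-measurable, and
\[
\E[e^{-\theta R_iV_i}\mid\G_{i-1}^+]=1-\rho(1-e^{-\theta V_i})\le e^{-\rho\theta(1-\theta/2)V_i}.
\]
So the partial products of $\exp(\rho\theta(1-\theta/2)V_i-\theta R_iV_i)$ form a supermartingale, and
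\begin{equation}\label{eq:e4}
\rho(1-\theta/2)\sum_iV_i\le\sum_iR_iV_i+\frac\ell\theta .
\end{equation}

Suppose all four hold. Since $(1+\theta)/(1-\theta/2)\le1+3\theta$ for $\theta\le1$, inequalities (\ref{eq:e3}) and (\ref{eq:e4}) give
\[
\sum_i\phi_i(Y_i)\le(1+3\theta)nI+\frac{2B^2\ell}{\rho\theta} .
\]
Also $\rho kn=\theta nI$ and $B\sqrt{2n\ell}\le\theta nI+B^2\ell/(2\theta I)$. Thus (\ref{eq:decomp}) is at most
\[
(1+5\theta)nI+\ell\Big(1+\frac{B^2}{2\theta I}+\frac{2kB^2}{\theta^2I}\Big).
\]
It remains to compare $B^2$ with $I$. The function $p(s)=e^s/(e^s+k-1)$ increases from $1/k$ to $p\le1/2$ on $[0,B]$, and differentiating $\kl(p(s),1/k)$ gives
\[
I=\int_0^Bs\,p(s)(1-p(s))\,ds\ge\frac{B^2}{4k} .
\]
The coefficient of $\ell$ is therefore at most $1+2k/\theta+8k^2/\theta^2\le10k^2/\theta^2$.
\end{proof}

\section{Regret analysis proof}\label{app:regret}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
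Every sampled chain is sorted for $\mu^t$ and so contains the played point. This gives the query count. If $\eta>1/2$, the claimed regret bound exceeds $T$, so assume $\eta\le1/2$.

Condition on the rounds before $t$. Let $(\omega,\nu)$ be one sampled pair, let $L=\nu/\mu^t$, and put $\bar U_t(y)=\E\widehat U_t(y)$. By Lemma~\ref{lem:random}(a), $\E L(y)=1$ for every $y$. Lemma~\ref{lem:chain} and $f_t^\alpha\ge0$ then give
\begin{equation}\label{eq:optimism}
-2\le\bar U_t(y)\le f_t^\alpha(y)\le1 .
\end{equation}
Moreover, $\langle\mu^t,\bar U_t\rangle=\E[U_\omega(Y)\ind{L(Y)\le\Lambda}]$. Lemma~\ref{lem:random}(c) with $\ell=\log(4T)$ gives $\P(L(Y)>\Lambda)\le1/T$. Since $U_\omega\le1$, Lemma~\ref{lem:random}(b) implies
\begin{equation}\label{eq:play}
\E f_t(x_t)\le\langle\mu^t,\bar U_t\rangle+\frac1T .
\end{equation}

For fixed $y$, the estimate $\widehat U_t(y)$ is a sum of $M$ independent terms of absolute value at most $2\Lambda/M\le2$. Their second moments sum to at most $4\Lambda\,\E L(y)/M\le4$. Using $e^{-v}\le1-v+v^2$ for $|v|\le1$, we get
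\[
\E e^{-\eta\widehat U_t(y)}\le\exp\big(-\eta\bar U_t(y)+4\eta^2\big).
\]
Apply Jensen's inequality, and then Hoeffding's lemma for $\bar U_t\in[-2,1]$ under $\mu^t$:
\[
\E\log\sum_y\mu^t(y)e^{-\eta\widehat U_t(y)}\le-\eta\langle\mu^t,\bar U_t\rangle+\Big(4+\frac98\Big)\eta^2 .
\]
Summed over $t$, the logarithms on the left telescope to $\log\sum_y\mu^1(y)e^{-\eta\sum_t\widehat U_t(y)}$. For any fixed $y$, this is at least $-n\log(k+1)-\eta\sum_t\widehat U_t(y)$. Taking full expectations and using (\ref{eq:optimism}) and (\ref{eq:play}),
\[
\Reg_\alpha\le\frac{n\log(k+1)}\eta+6\eta T+1=2\sqrt{6nT\log(k+1)}+1,
\]
which is at most $6\sqrt{nT\log(k+1)}$.
\end{proof}

\section{Bandit feedback proof}\label{app:bandit}
\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
Let $\zeta=(n+1)T^{-1/3}$. If $\zeta>1$, the bound exceeds $T$, so assume $\zeta\le1$. Modify the learner of Section~\ref{sec:alg} as follows. With probability $1-\zeta$ play $X(q^t)$, and otherwise play a uniformly random point of the sorted chain. This raises the expected loss by at most $\zeta$ per round.

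Let $x^J$ be the point played, and let $\pi_j\ge\zeta/(n+1)$ be the conditional probability that $J=j$. Set $\hat f_j=f_t(x^j)\ind{J=j}/\pi_j$, and form $\widehat\nabla_t$ by using $\hat f_j-\hat f_{j-1}$ in place of $g_j$. Given the past, $\widehat\nabla_t$ has mean $\nabla_t$. At most two of its blocks are nonzero, so by (\ref{eq:cnorm}),
\[
\E\|\widehat\nabla_t\|_2^2\le\sum_{j=0}^n\pi_j\cdot\frac4{\pi_j^2}\le\frac{4(n+1)^2}\zeta .
\]
Update with $\widehat\nabla_t$ and $\eta=\sqrt{n\zeta/T}/(2(n+1))$. Taking expectations in (\ref{eq:ogd}) and using (\ref{eq:lin}),
\[
\Reg_{\alpha_k}\le\zeta T+2(n+1)\sqrt{nT/\zeta}\le3(n+1)T^{2/3}.\qedhere
\]
\end{proof}

\section{Computational hardness proofs}\label{app:np}
We need a code over an alphabet whose size need not be a prime power. The construction is a minor variant of the Reed--Solomon--Hadamard concatenation \citep{GS00}. We use the following consequence of \citet{GS99}. Given at most $P$ pairs in $\mathbb F_Q^2$, one can list, in deterministic time polynomial in $P$ and $Q$, all polynomials of degree less than $m$ that pass through at least $2\sqrt{mP}$ of them.

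\begin{lemma}\label{lem:code}
Fix $k\ge2$ and $\delta\in(0,1)$. For every $m$ there is a polynomial-time map $E:\{0,1\}^m\to[k]^n$ with $n=\mathrm{poly}(m)$ and the following property. Given $x\in\X$, all $u$ with $A_{E(u)}(x)>(1/k+\delta)n$ can be listed in polynomial time.
\end{lemma}
\begin{proof}
Let $Q=2^s$ be the least power of two that is at least $64m/\delta^4$. Evaluate the polynomial with coefficient vector $u$ at every point of $\mathbb F_Q$. Regard each value as a vector $v\in\{0,1\}^s$, and replace it by the block $(\langle v,w\rangle\bmod k)_{w\in\mathbb Z_k^s}$, identifying $\mathbb Z_k$ with $[k]$. Then $n=Qk^s$. If $v\ne v'$, then $v-v'$ has an entry $\pm1$, so the two blocks agree in exactly a $1/k$ fraction of their positions.

To decode, replace the zeros of $x$ by ones, which does not decrease any agreement. Represent the letters by unit vectors with pairwise inner products $-1/(k-1)$, and a block by the normalized concatenation of these vectors. Two blocks that agree in a fraction $a$ of their positions have inner product $\frac k{k-1}(a-\frac1k)$. The $Q$ code blocks are thus orthonormal. By Bessel's inequality, at most $4/\delta^2$ of them have agreement at least $1/k+\delta/2$ with a given block of $x$.

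Exhaustive search over the blocks therefore yields at most $P=4Q/\delta^2$ pairs in $\mathbb F_Q^2$. If $E(u)$ has overall agreement above $1/k+\delta$, then its polynomial passes through at least $\delta Q/2\ge2\sqrt{mP}$ of these pairs. So it is among the polynomials listed by the algorithm quoted above, and each candidate can be checked directly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
By \citet{VV86}, it suffices to find the satisfying assignment of a formula that has exactly one, in randomized polynomial time and with constant probability. Choose a rational $r\in(1/k,1/2)$ with $\alpha':=1/(2(1-r))<\alpha$. Given a formula on $m$ variables, take $E$ from Lemma~\ref{lem:code} with $\delta=r-1/k$.

Build a circuit that, on input $x$, lists all $u$ with $A_{E(u)}(x)>rn$. If the list contains a satisfying assignment, the circuit outputs $f_{E(u)}(x)$ for the first such $u$. Otherwise it outputs $f_\circ(x)$. The circuit can be built in polynomial time. If $u^*$ is the unique satisfying assignment, then by (\ref{eq:flat}) the circuit computes $f_{E(u^*)}$, which belongs to $\F$ and has minimum $0$.

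Let $x$ be the output of the assumed algorithm. By (\ref{eq:flat}) again,
\[
\alpha\le\E[1-f_{E(u^*)}(x)]\le\alpha'+\P\big(A_{E(u^*)}(x)>rn\big).
\]
So decoding $x$ recovers $u^*$ with probability at least $\alpha-\alpha'$.
\end{proof}

\end{document}
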